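\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\def\Yobs{\mathbf{Y}^{\mathrm{obs}}}
\def\Wobs{\mathbf{W}^{\mathrm{obs}}}
\def\Tobs{T^{\mathrm{obs}}}
\def\W{\mathbf{W}}
\def\w{\mathbf{w}}
\def\Y{\mathbf{Y}}
\def\C{\mathbf{C}}
\def\m{\mathsf{m}}
\def\kl{\mathrm{kl}}
\def\Pb{\overline{\Phi}}

\title{Monte Carlo error of the Fisher randomization test without monotonicity: explicit bounds and the sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-value function of a Fisher randomization test (FRT) is usually estimated from $K$ random assignments. Luo, Dasgupta, Xie and Liu proved that its uniform error exceeds $\lambda/\sqrt K$ with probability at most $4e^{-\lambda^2/8}$, provided that the test statistic is monotone in the hypothesized effect. This paper removes that assumption. The error is controlled by the expected number $R$ of times that an assignment leaves the tail event as the hypothesized effect increases. We obtain (i) an explicit finite sample bound with the optimal exponent $2\lambda^2$, for any design and statistic, (ii) the exact worst-case tail $2(1+\sqrt{32/\pi}\,R\lambda)e^{-2\lambda^2}$, up to a factor that tends to one whenever this expression tends to zero, and (iii) error bounds for inverted confidence sets. Studentized statistics have $R\le1$, and the resulting sample sizes for them are about a tenth of those given by Luo et al.\ for monotone statistics.
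\end{abstract}

\section{Introduction}

A randomization test can be run with whichever statistic the analyst prefers, and repeating it over a range of hypothesized effects $\theta$ produces a $p$-value function. Luo et al.\ (2020) treated this function as a confidence distribution and used it to construct intervals and to combine experiments. Both uses involve the entire function. Since it is nearly always computed from a random sample of assignments, one needs a bound on the Monte Carlo error that holds for all $\theta$ at once.

Theorem 2 of Luo et al.\ gives such a bound, but leaves two questions open. The first concerns scope. Their theorem requires the statistic to be monotone in $\theta$, and they show that the studentized difference in means is not. Studentization is what makes the FRT asymptotically valid for average effects (Wu and Ding, 2021), and non-monotone $p$-value functions can now be inverted exactly (Zhu and Liu, 2024), so the excluded case matters.

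The second question concerns sharpness. For monotone statistics the best constants come from the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in the form proved by Massart (1990). For other statistics, the general inequalities with the correct exponent that we know of have either unspecified constants (Talagrand, 1994) or a factor that grows with the number of draws (Devroye, 1982). They do not determine how much accuracy is lost when monotonicity fails.

We answer both questions in terms of one number, which we call the reversal index. The contributions are as follows. (i) We prove an explicit concentration inequality for arbitrary statistics and designs. (ii) We find the worst-case tail probability, including its leading constant, uniformly over all values of the index. The formula reduces to Massart's when the index is zero. (iii) We bound the probability that an estimated confidence set differs materially from the exact one.

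Section 2 fixes notation and reviews earlier inequalities. Section 3 introduces the reversal index and Section 4 states the two theorems. Section 5 treats confidence sets and Section 6 discusses what remains open. All proofs are in the supplementary materials.

\section{Fundamentals}

\subsection{The $p$-value function and its estimator}

An experiment on $N$ units draws an assignment $\W\in\{0,1\}^N$ from a known distribution $\mu$. The observed assignment $\Wobs$ and outcomes $\Yobs$ are held fixed throughout. Under the sharp null hypothesis that $Y_i(1)-Y_i(0)=\theta$ for every unit, an assignment $\w$ would have produced the outcomes
\[
\Y_\theta(\w)=\Yobs+\theta(\w-\Wobs).
\]
For a real-valued statistic $T$ with observed value $\Tobs$, the tail event and the $p$-value function are
\[
A_\theta=\{\w: T(\Y_\theta(\w),\w)\ge\Tobs\},\qquad p(\theta)=\mu(A_\theta).
\]
This is the function denoted $p^{L+}$ by Luo et al. Given independent draws $\W_1,\ldots,\W_K$ from $\mu$, let
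\[
\widehat p_K(\theta)=\frac1K\sum_{k=1}^K\mathbb I(\W_k\in A_\theta),\qquad
\Delta_K=\sup_\theta|\widehat p_K(\theta)-p(\theta)|.
\]
For an error tolerance $\epsilon>0$ we always write $\lambda=\sqrt K\epsilon$. The standard normal distribution function is $\Phi$, and $\Pb=1-\Phi$. We also use $\kl(x,y)=x\log(x/y)+(1-x)\log\{(1-x)/(1-y)\}$.

\subsection{A brief overview of existing bounds}

Luo et al.\ showed that $P(\Delta_K>\epsilon)\le4e^{-\lambda^2/8}$ when $T(\Y_\theta(\w),\w)$ is non-decreasing and right continuous in $\theta$. In that case the sets $A_\theta$ are nested, so the inequality of Massart (1990) applies and gives
\begin{equation}\label{dkw}
P(\Delta_K>\epsilon)\le2e^{-2\lambda^2}.
\end{equation}
Neither constant in (\ref{dkw}) can be improved. Local and sequential refinements are available (Blanchard and Vor\'a\v cek, 2023; Reeve, 2024; Clerico et al., 2025), and these refinements also rely on monotonicity.

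Without nesting, Devroye (1982) gives the bound $4e^{4\epsilon+4\epsilon^2}s(K^2)e^{-2\lambda^2}$, where $s$ is the shatter function of the family $\{A_\theta\}$. The closest result to ours is Theorem 1.1 of Talagrand (1994). If the family can be covered by $V/\delta$ brackets of measure $\delta$ for every small $\delta$, it gives $C(V)\lambda e^{-2\lambda^2}$ for $\lambda\ge1$, with an unspecified constant $C(V)$. This hypothesis holds when the index defined next is finite. Thus an upper bound of order $\lambda e^{-2\lambda^2}$ for a fixed index is due to Talagrand. What is new here is the explicit inequality, the transition to (\ref{dkw}) as the index decreases, and the exact leading constant with a matching lower bound.

\section{Measuring the departure from monotonicity}

\begin{definition}[\textbf{Reversal index}]
The number of reversals of an assignment $\w$ is the supremum of the integers $k\ge0$ for which there are $\theta_1<\theta_1'<\cdots<\theta_k<\theta_k'$ with $\w\in A_{\theta_i}$ and $\w\notin A_{\theta_i'}$ for every $i$. The reversal index $R$ is the mean of this number under $\mu$.
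\end{definition}

\begin{example}
For the eight-unit data set of Luo et al.\ and the studentized difference in means, Zhu and Liu (2024) find that $\w=(1,1,1,1,0,0,0,0)$ enters $A_\theta$ near $\theta=1.33$ and leaves it near $\theta=2.27$. This assignment has one reversal.
\end{example}

For common statistics, $R$ can be bounded without looking at the data or the design.

\begin{proposition}\label{prop:R}
The following hold for every assignment mechanism and data set.
\begin{itemize}
\item[(a)] If $T(\Y_\theta(\w),\w)$ is non-decreasing in $\theta$ for each $\w$, then $R=0$.
\item[(b)] Suppose $T(\Y,\w)=\ell_\w(\Y)/s_\w(\Y)$, where $\ell_\w$ is linear and $s_\w$ is a seminorm. Then $R\le1$. If $s_\w^2$ is a quadratic form, the same holds for $|T|$. (When $s_\w=0$, comparisons with $\Tobs$ are read with the denominator cleared.)
\item[(c)] If $T$ depends on the outcomes only through their ranks, then $R\le\binom N2$.
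\end{itemize}
\end{proposition}

Part (b) covers the studentized difference in means, and least squares coefficients divided by classical, robust or cluster-robust standard errors.

\section{Monte Carlo approximation for arbitrary test statistics}

\begin{theorem}\label{thm:finite}
For any assignment mechanism, data set and test statistic with reversal index $R$, and for all $K\ge1$ and $\epsilon>0$,
\begin{equation}\label{main}
P\Big(\sup_\theta|\widehat p_K(\theta)-p(\theta)|>\epsilon\Big)\le
\min\Big\{1,\ \big(9+14R\sqrt K\epsilon\big)\,e^{-2K\epsilon^2+13\epsilon}\Big\}.
\end{equation}
\end{theorem}

The second theorem identifies the best possible bound of this kind. Let $\Psi_K(\lambda,R)$ be the supremum of $P(\Delta_K>\lambda/\sqrt K)$ over all $N$, assignment mechanisms, data sets and statistics whose reversal index is at most $R$. Put
\[
B=B(\lambda,R)=2\Big(1+\sqrt{32/\pi}\;R\lambda\Big)e^{-2\lambda^2}.
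\]

\begin{theorem}\label{thm:sharp}
There is a function $\rho$, with $\rho(\lambda)\to0$ as $\lambda\to\infty$, such that for all $\lambda\ge1$ and all $0\le R<\infty$,
\[
\{1-\rho(\lambda)\}\frac{B}{1+2B}\ \le\ \liminf_{K\to\infty}\Psi_K(\lambda,R)\ \le\ \sup_{K\ge1}\Psi_K(\lambda,R)\ \le\ \{1+\rho(\lambda)\}B .
\]
In particular, $\sup_K\Psi_K(\lambda,R)/B\to1$ whenever $B\to0$, however $R$ varies with $\lambda$. The lower bound holds already for balanced completely randomized designs.
\end{theorem}

\noindent\textbf{Implications of Theorems \ref{thm:finite} and \ref{thm:sharp}}
\begin{enumerate}
\item When $R\le1$, the bound (\ref{main}) is free of $N$, and it is smaller than $4e^{-\lambda^2/8}$ whenever the latter is below one. Table 1 compares sample sizes. If $R$ is known to be zero, (\ref{dkw}) remains the bound to use.
\item Massart's bound stays asymptotically correct in the worst case when $R\lambda\to0$. For any fixed $R>0$, however small, no bound of the form $Ce^{-2\lambda^2}$ is valid.
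\item The number of draws required by (\ref{main}) grows with $R$ like $\log R/(2\epsilon^2)$. For an arbitrary rank statistic it therefore grows at most logarithmically in $N$. The dependence on $R$ is necessary. If $R\to\infty$ and $\lambda\ge1$ solves $B=1$, then $\lambda^2\sim\frac12\log R$, and the lower bound in Theorem \ref{thm:sharp} tends to $1/3$.
\item The upper bounds use no property of the sets $A_\theta$ other than their reversal index. They therefore also apply to strict or lower tails, and to statistics whose observed value depends on $\theta$, with the index of the corresponding sets.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Values of $K$ that guarantee $P(\Delta_K>\epsilon)\le0.01$}
\begin{tabular}{l|rrr}\hline
$\epsilon$ & Luo et al.\ (monotone) & Massart (monotone) & Theorem \ref{thm:finite} ($R\le1$)\\ \hline
0.1 & 4,794 & 265 & 480\\
0.05 & 19,173 & 1,060 & 1,790\\
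0.01 & 479,318 & 26,492 & 41,900\\
0.001 & 47,931,717 & 2,649,159 & 4,130,000\\ \hline
\end{tabular}
\end{table}

\section{Inverting the estimated $p$-value function}

Inversion replaces the exact confidence set $\mathcal C(\alpha)=\{\theta:p(\theta)>\alpha\}$ by $\widehat{\mathcal C}(\alpha)=\{\theta:\widehat p_K(\theta)>\alpha\}$. Neither needs to be an interval. The comparison between them involves $p$-values near $\alpha$, where the Monte Carlo variance is small, so a larger exponent is available.

\begin{proposition}\label{prop:sets}
Let $0<\alpha<\beta<1$, $\eta=\log[\beta(1-\alpha)/\{\alpha(1-\beta)\}]$ and $c_K=4+(2R+1)K\eta^2e^\eta$. Then
\[
P\{\widehat{\mathcal C}(\beta)\not\subset\mathcal C(\alpha)\}\le c_Ke^{-K\kl(\beta,\alpha)},\qquad
P\{\mathcal C(\beta)\not\subset\widehat{\mathcal C}(\alpha)\}\le c_Ke^{-K\kl(\alpha,\beta)}.
\]
\end{proposition}

Applied on either side of the nominal level, the proposition places the estimated set between two exact sets of slightly different levels. The exponents are those of the Chernoff bound for a single $\theta$.

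\section{Discussion and future directions}

In the worst case, dropping monotonicity multiplies Massart's tail bound asymptotically by $1+\sqrt{32/\pi}\,R\lambda$. For studentized statistics this calls for only a moderate increase in the number of draws, whatever the size or design of the experiment.

Three questions remain. First, the constants 9 and 14 in Theorem \ref{thm:finite} exceed their limiting values 2 and $2\sqrt{32/\pi}\approx6.38$. We have not determined whether $B$ itself is a valid bound for all $K$ and all $\lambda\ge1$. Second, the statistics in our lower bound are constructed for the purpose, and a particular studentized statistic under a particular design may do better. Third, the reversal index uses the order of the real line, so vector-valued effects need a different argument.

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Acharya, J., Jafarpour, A., Orlitsky, A. and Suresh, A. T. (2014). Universal compression of envelope classes: tight characterization via Poisson sampling. arXiv:1405.7460.
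\item B\"auerle, N., Blatter, A. and M\"uller, A. (2008). Dependence properties and comparison results for L\'evy processes. \emph{Math. Methods Oper. Res.} 67, 161--186.
\item Berman, S. M. (1992). \emph{Sojourns and Extremes of Stochastic Processes}. Wadsworth \& Brooks/Cole.
\item Blanchard, M. and Vor\'a\v cek, V. (2023). Tight bounds for local Glivenko--Cantelli. arXiv:2308.01896.
\item Clerico, E., Flynn, H. E. and Rebeschini, P. (2025). Uniform mean estimation for monotonic processes. arXiv:2502.01244.
\item Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. \emph{J. Multivariate Anal.} 12, 72--79.
\item Fedotov, A. A., Harremo\"es, P. and Tops\o e, F. (2003). Refinements of Pinsker's inequality. \emph{IEEE Trans. Inform. Theory} 49, 1491--1498.
\item K\i z\i ldemir, B. and Privault, N. (2015). Supermodular ordering of binomial, Poisson and Gaussian random vectors by tree-based correlations. arXiv:1512.08883.
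\item Luo, X., Dasgupta, T., Xie, M. and Liu, R. (2020). Leveraging the Fisher randomization test using confidence distributions: inference, combination and fusion learning. arXiv:2004.08472 (whose numbering we use). Published in \emph{J. R. Stat. Soc. B} 83 (2021), 777--797.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\item Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145, 51--73.
\item Reeve, H. W. J. (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651.
\item Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23, 175--186.
\item Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli} 6, 191--213.
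\item Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.} 22, 28--76.
\item Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. \emph{J. Amer. Statist. Assoc.} 116, 1898--1913.
\item Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. \emph{Ann. Math. Statist.} 39, 261--262.
\item Zhu, K. and Liu, H. (2024). Rejoinder to reader reaction ``On exact randomization-based covariate-adjusted confidence intervals'' by Jacob Fiksel. \emph{Biometrics} 80. arXiv:2502.18666.
\end{description}}

\newpage
\section*{Supplementary materials: proofs of results}

\subsection*{Proof of Proposition \ref{prop:R}}

Part (a) is immediate. For (b), the function $\ell_\w(\Y_\theta(\w))-\Tobs s_\w(\Y_\theta(\w))$ is concave in $\theta$ if $\Tobs\ge0$ and convex otherwise. The set on which it is non-negative is therefore an interval or the complement of an interval, and $\w$ has at most one reversal. For $|T|$, apply the same reasoning to $\ell_\w^2-(\Tobs)^2s_\w^2$, a polynomial in $\theta$ of degree at most two.

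For (c), the difference between two coordinates of $\Y_\theta(\w)$ is affine in $\theta$. There are thus $k\le\binom N2$ points such that the ranks are constant on each of the $k+1$ complementary open intervals. Membership of $A_\theta$ along these points and intervals is a binary sequence of length $2k+1$, which has at most $k$ descents. \qed

\subsection*{Proof of Theorem \ref{thm:finite}}

We first set up notation. Assume $R<\infty$. Only finitely many of the sets $A_\theta$ are distinct. Choose one value of $\theta$ for each, and list the sets in increasing order of these values as $A_0,\ldots,A_n$. Put
\[
p_j=\mu(A_j),\quad a_j=\mu(A_j\setminus A_{j-1}),\quad r_j=\mu(A_{j-1}\setminus A_j),\quad S_j=\sum_{k=1}^K\mathbb I(\W_k\in A_j),
\]
and let $a=\sum_{j=1}^na_j$ and $r=\sum_{j=1}^nr_j$. Since $r\le R$ and $a-r=p_n-p_0$,
\begin{equation}\label{length}
a+r\le2R+p_n-p_0 .
\end{equation}
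Passing to a subsequence cannot increase $r$, so every subsequence satisfies (\ref{length}) with its own first and last terms. The sequence $A_n^c,\ldots,A_0^c$ has the same value of $r$, and its deviations have the opposite sign. It is therefore enough to bound the probability of
\[
\mathcal E=\{\max_j(S_j-Kp_j)>K\epsilon\}
\]
for an arbitrary sequence of sets with $r\le R$, and to double the result.

For $\eta>0$, define the tilted distributions
\[
\mu_j(\w)=e^{\eta\mathbb I(\w\in A_j)}\mu(\w)/Z_j,\qquad Z_j=1-p_j+p_je^\eta\ge1 .
\]
Let $P_j$ be the law of $K$ independent draws from $\mu_j$. For $\kappa>0$, let $Q_j$ be the law of a list of $M$ independent draws from $\mu_j$, where the length $M$ is Poisson with mean $\kappa Z_j$.

We use three lemmas. Lemma \ref{lem:poisson} limits how well the laws $Q_j$ can be told apart. Lemma \ref{lem:argmax} connects this to the event $\mathcal E$ through a ratio of binomial tails, and Lemma \ref{lem:ratio} bounds that ratio.

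Several ingredients are borrowed. Expressing the tail of a maximum through tilted measures follows Siegmund and Yakir (2000). The expected maximum likelihood ratio in Lemma \ref{lem:poisson} is the sum of Shtarkov (1987), which Acharya et al.\ (2014) studied under Poisson sampling. Step 1 of its proof is a supermodular comparison of Poisson vectors, as in B\"auerle et al.\ (2008) and K\i z\i ldemir and Privault (2015). Step 2 starts from Doob's $L\log L$ argument. The monotonicity in Lemma \ref{lem:argmax} is a discrete version of a property of Gaussian maxima that goes back to Ylvisaker (1968).

\begin{lemma}\label{lem:poisson}
For any disjoint events $E_0,\ldots,E_n$,
\[
\sum_{j=0}^nQ_j(E_j)\le2+\tfrac12\kappa\eta^2e^\eta(a+r).
\]
\end{lemma}

\begin{proof}
Write $c=\kappa(e^\eta-1)$ and $F(z)=\max_j\exp(\eta z_j-cp_j)$ for $z\in\mathbb R^{n+1}$. For a finite measure $\m$ on $\{0,1\}^{n+1}$, let $\C^{\m}=\sum_xxN_x$, where the $N_x$ are independent Poisson variables with means $\m\{x\}$.

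Now take $\m$ to be $\kappa$ times the law of $(\mathbb I(\W\in A_j))_{j=0}^n$ under $\mu$. Let $Q$ be the law of a list of Poisson$(\kappa)$ many draws from $\mu$. Under $Q$, the numbers $C_j$ of draws in $A_j$ have the joint law of $\C^\m$, and $dQ_j/dQ=\exp(\eta C_j-cp_j)$. Hence
\begin{equation}\label{sht}
\sum_jQ_j(E_j)\le EF(\C^\m).
\end{equation}

\emph{Step 1: reduction to independent increments.} Fix $z$ and let $f(x)=F(z+x)$ on $\{0,1\}^{n+1}$. Then $f(\mathbf1)=e^\eta f(\mathbf0)$. Also $f(x\vee y)=\max\{f(x),f(y)\}$ and $f(x\wedge y)\le\min\{f(x),f(y)\}$, so
\begin{equation}\label{sub}
f(x\vee y)+f(x\wedge y)\le f(x)+f(y).
\end{equation}
For $1\le i\le n$, let $e_i^+=(\mathbb I(j\ge i))_j$ and $e_i^-=\mathbf1-e_i^+$. Given $x$, consider the stopped sequences $x^{(i)}=(x_{\min(i,j)})_j$. They run from $x^{(0)}=x_0\mathbf1$ to $x^{(n)}=x$, and change only when $x_i\ne x_{i-1}$.

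If $x_{i-1}<x_i$, then $x^{(i-1)}\vee e_i^+=x^{(i)}$ and $x^{(i-1)}\wedge e_i^+=\mathbf0$. If $x_{i-1}>x_i$, then $x^{(i-1)}\wedge e_i^-=x^{(i)}$ and $x^{(i-1)}\vee e_i^-=\mathbf1$. Applying (\ref{sub}) at each change and summing gives
\[
f(x)\le f(x_0\mathbf1)+\sum_{i:\,x_{i-1}<x_i}\{f(e_i^+)-f(\mathbf0)\}+\sum_{i:\,x_{i-1}>x_i}\{f(e_i^-)-f(\mathbf1)\}.
\]
Let $\m'$ put mass $\kappa a_i$ on $e_i^+$ and mass $\kappa r_i$ on $e_i^-$. Subtracting $f(\mathbf0)$ and integrating against $\m$, we obtain
\begin{equation}\label{gen}
\int\{F(z+x)-F(z)\}\,(\m-\m')(dx)\le c(p_0-r)F(z).
\end{equation}
Let $\varphi(t)=EF(\C^{t\m+(1-t)\m'})$. If $X$ is Poisson and $g$ grows at most exponentially, the derivative of $Eg(X)$ with respect to the mean of $X$ is $E\{g(X+1)-g(X)\}$. Thus (\ref{gen}) yields $\varphi'\le c(p_0-r)\varphi$, and
\begin{equation}\label{comp}
EF(\C^\m)\le e^{c(p_0-r)}EF(\C^{\m'}).
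\end{equation}

\emph{Step 2: two maximal inequalities.} The $j$th coordinate of $\C^{\m'}$ is $\sum_{i\le j}\xi_i+\sum_{i>j}\zeta_i$, with independent Poisson variables $\xi_i$ and $\zeta_i$ of means $\kappa a_i$ and $\kappa r_i$. The variables $G_i=e^{\eta\xi_i-ca_i}$ and $H_i=e^{\eta\zeta_i-cr_i}$ have mean one. Since $p_j-p_0+r=\sum_{i\le j}a_i+\sum_{i>j}r_i$, the right side of (\ref{comp}) equals
\[
E\max_j\prod_{i\le j}G_i\prod_{i>j}H_i=E'L^*,\qquad\text{where } L_j=\prod_{i\le j}\frac{G_i}{H_i},\quad L^*=\max_{0\le j\le n}L_j .
\]
Here $P'$ is the probability with density $\prod_iH_i$. Let $P''$ have density $\prod_iG_i$. Under $P'$, the sequence $L_j$ is a martingale with $L_0=1$, and $dP''/dP'=L_n$. Doob's inequality gives $xP'(L^*\ge x)\le P''(L^*\ge x)$. Dividing by $x$ and integrating over $x\ge1$,
\[
E'L^*\le1+E''\log L^*=1+E''\log L_n+E''\log\max_j(L_j/L_n).
\]
Under $P''$, the sequence $L_j/L_n=\prod_{i>j}H_i/G_i$ is a martingale of mean one as $j$ decreases from $n$. Its maximum exceeds $e^y$ with probability at most $e^{-y}$, so the last term is at most 1.

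Finally, under $P''$ the means of $\xi_i$ and $\zeta_i$ are $\kappa a_ie^\eta$ and $\kappa r_i$. Therefore
\[
E''\log L_n=\kappa a(\eta e^\eta-e^\eta+1)+\kappa r(e^\eta-1-\eta).
\]
The two brackets equal $\int_0^\eta se^sds$ and $\int_0^\eta(\eta-s)e^sds$, and each is at most $\eta^2e^\eta/2$. Together with (\ref{sht}) and (\ref{comp}), this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:argmax}
Let $J$ be the smallest index that maximizes $S_j-Kp_j$. If $0<p_j<1$ and $m\le K$, then
\[
P(J=j,\ S_j\ge m)\le\frac{P(S_j\ge m)}{P_j(S_j\ge m)}\,P_j(J=j).
\]
\end{lemma}

\begin{proof}
Given $S_j=s$, the sample consists, up to order, of $s$ independent draws from $\mu(\cdot\mid A_j)$ and $K-s$ independent draws from $\mu(\cdot\mid A_j^c)$. This is true under both $P$ and $P_j$, so $g(s)=P(J=j\mid S_j=s)$ is the same under both.

Replacing a draw from $A_j^c$ by a draw from $A_j$ raises $S_j$ by one and every other $S_i$ by at most one. The event $J=j$ is preserved, so $g$ is non-decreasing.

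The likelihood ratio of $P_j$ to $P$ is increasing in $S_j$. Conditionally on $S_j\ge m$, the variable $S_j$ is therefore stochastically larger under $P_j$. Hence
\[
P(J=j\mid S_j\ge m)\le P_j(J=j\mid S_j\ge m)\le P_j(J=j)/P_j(S_j\ge m).\qedhere
\]
\end{proof}

For the third lemma, suppose that $\lambda\ge1$ and $\epsilon<1$. Put $u=2\lambda$, take any $v\ge u$, and set
\begin{equation}\label{par}
\eta=\frac{2v}{\sqrt K}=\frac{4\epsilon v}{u},\qquad\gamma=\Phi(v-u)-\Phi(-u),\qquad\sigma=u-\sqrt{2/\pi}.
\end{equation}

\begin{lemma}\label{lem:ratio}
There is a function $h:[0,1]\to(0,1]$ whose superlevel sets are intervals, with $\int_0^1h\le e^{\eta/3}\sqrt{\pi/2}/\sigma$, such that
\[
\frac{P(S_j\ge m)}{P_j(S_j\ge m)}\le\frac{e^{\eta+\epsilon}e^{-u^2/2}}{\sqrt{2\pi}\,u\gamma}\,h(p_j)
\]
whenever $p_j>0$ and $m$ is an integer with $K(p_j+\epsilon)\le m\le K$.
\end{lemma}

\begin{proof}
Write $p=p_j$, $Z(s)=1-p+pe^s$ and $q_s=q_s(p)=pe^s/Z(s)$. Let $b(s)$ be the probability that a Binomial$(K,q_s)$ variable is at least $m$. The ratio to be bounded is $b(0)/b(\eta)$. We have $b(-\infty)=0$ and
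\[
b'(s)=m\binom Kmq_s^m(1-q_s)^{K-m+1}=b'(0)\,e^{ms}Z(s)^{-K-1}.
\]
Since $p\le1-\epsilon$ and $\lambda\ge1$,
\[
m-(K+1)p\ge K\epsilon(1-p\epsilon/\lambda^2)\ge K\epsilon(1-\epsilon+\epsilon^2)\ge K\epsilon e^{-\epsilon}.
\]
Using $Z(s)\ge e^{ps}$ and integrating $b'$ over $s<0$, we get
\begin{equation}\label{num}
b(0)\le b'(0)\,e^\epsilon/(K\epsilon).
\end{equation}

Next, $(\log Z)''(s)=\frac14-(q_s-\frac12)^2$. Hence $\log Z(s)=ps+s^2/8-\Gamma(s)$, where $\Gamma(s)=\int_0^s(s-t)(q_t-\frac12)^2dt$. Let $\nu$ be the probability on $[0,\eta]$ with density $I^{-1}\exp(K\epsilon s-Ks^2/8)$. The substitution $z=s\sqrt K/2$ shows that
\begin{equation}\label{norm}
K\epsilon I=\sqrt{2\pi}\,u\gamma\,e^{u^2/2},
\end{equation}
and that under $\nu$ the variable $z$ is $N(u,1)$ conditioned on $[0,v]$. Its mean is at least the mean of $N(u,1)$ conditioned on $(-\infty,u]$, which is $\sigma$. Thus $K\int s^2d\nu\ge4\sigma^2$. From $Z(s)\le e^\eta$ on $[0,\eta]$ and Jensen's inequality,
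\begin{equation}\label{den}
b(\eta)\ge b'(0)e^{-\eta}I\int e^{K\Gamma}d\nu\ge b'(0)e^{-\eta}I\exp\Big(K\int\Gamma\,d\nu\Big).
\end{equation}

Let $k(t)=\int(s-t)_+\nu(ds)$ on $[0,\eta]$. Then $\int k(t)\,dt=\frac12\int s^2d\nu$ and $\int tk(t)\,dt=\frac16\int s^3d\nu$. The probability $\omega$ with density proportional to $k$ therefore has mean at most $\eta/3$, and it does not depend on $p$. Put $\bar q(p)=\int q_t(p)\,\omega(dt)$. By Jensen's inequality again,
\[
K\int\Gamma\,d\nu=K\int k(t)(q_t-\tfrac12)^2dt\ge2\sigma^2\{\bar q(p)-\tfrac12\}^2 .
\]
So (\ref{num})--(\ref{den}) give the stated bound with $h(p)=\exp[-2\sigma^2\{\bar q(p)-\frac12\}^2]$.

Finally, $\partial q_t/\partial p=e^t/Z(t)^2\ge e^{-t}$ for $t\ge0$, so $\bar q\,'\ge\int e^{-t}\omega(dt)\ge e^{-\eta/3}$. As $\bar q$ is increasing, the superlevel sets of $h$ are intervals. Changing variables to $\bar q$ gives $\int_0^1h\le e^{\eta/3}\int_{\mathbb R}e^{-2\sigma^2x^2}dx=e^{\eta/3}\sqrt{\pi/2}/\sigma$.
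\end{proof}

\noindent\emph{Completion of the proof.} The theorem is trivial if $\epsilon\ge1$. It is also trivial if $\lambda<1$, because $9e^{-2}>1$. So assume $\lambda\ge1$ and $\epsilon<1$, and use the parameters (\ref{par}).

Discard the sets with $p_j=0$ or $p_j\ge1-\epsilon$, which does not change $P(\mathcal E)$, and define $J$ from the remaining ones. Let $m_j\le K$ be the least integer exceeding $K(p_j+\epsilon)$. Then $\mathcal E$ is the disjoint union of the events $\{J=j,S_j\ge m_j\}$. By Lemmas \ref{lem:argmax} and \ref{lem:ratio},
\begin{equation}\label{A}
P(\mathcal E)\le\frac{e^{\eta+\epsilon}e^{-u^2/2}}{\sqrt{2\pi}\,u\gamma}\sum_jh(p_j)P_j(J=j).
\end{equation}

Take $\kappa=Ke^{y}$ with $y=2\eta/3$. Let $E_j$ be the event that $M\ge K$ and that the first $K$ draws give $J=j$. These events are disjoint. Since $Z_j\ge1$, the Poisson Chernoff bound gives
\[
Q_j(M<K)\le e^{-K(e^y-1-y)}\le e^{-Ky^2/2}=e^{-8v^2/9}.
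\]
Consequently
\begin{equation}\label{Bq}
Q_j(E_j)=Q_j(M\ge K)P_j(J=j)\ge(1-e^{-8v^2/9})P_j(J=j).
\end{equation}

For $0<x<1$, apply Lemma \ref{lem:poisson} to the subsequence of sets with $h(p_j)>x$. Their probabilities lie in the interval $\{h>x\}$. By (\ref{length}), the value of $a+r$ for this subsequence is at most $2R$ plus the length of that interval. Integrating over $x$ and using $\frac12\kappa\eta^2e^\eta=2v^2e^{5\eta/3}$,
\begin{equation}\label{Cq}
\sum_jh(p_j)Q_j(E_j)\le2+2v^2e^{5\eta/3}\Big(2R+\int_0^1h\Big)\le e^{2\eta}\Big(2+4Rv^2+\frac{\sqrt{2\pi}\,v^2}{\sigma}\Big).
\end{equation}
Combining (\ref{A})--(\ref{Cq}) and doubling, we have for every $v\ge u$
\begin{equation}\label{master}
P(\Delta_K>\epsilon)\le\frac{2e^{(1+12v/u)\epsilon}}{\gamma(1-e^{-8v^2/9})}\left\{\frac{v^2}{u\sigma}+\frac{2+4Rv^2}{\sqrt{2\pi}\,u}\right\}e^{-2\lambda^2}.
\end{equation}

Take $v=u\ge2$. The denominator in front is at least $\{\frac12-\Phi(-2)\}(1-e^{-32/9})>0.463$. The expression in braces is at most
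\[
\frac{2}{2-\sqrt{2/\pi}}+\frac1{\sqrt{2\pi}}+\frac{8R\lambda}{\sqrt{2\pi}}\le2.063+3.192R\lambda .
\]
Since $2(2.063)/0.463<9$ and $2(3.192)/0.463<14$, inequality (\ref{main}) follows. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

Throughout, $u=2\lambda$, and $o(1)$ denotes a quantity that tends to zero as $\lambda\to\infty$, uniformly in $R$ and $K$. It suffices to consider large $\lambda$. On a bounded range of $\lambda$ the upper bound follows from Theorem \ref{thm:finite}, and the lower bound is trivial, once $\rho$ is a large enough constant there.

\medskip\noindent\emph{Upper bound.} Suppose first that $\epsilon\le\lambda^{-1/2}$. Take $v=u+\sqrt{2\log u}$ in (\ref{master}). Then $\gamma$, $v/u$ and $\sigma/u$ all tend to one, and the right side is $\{1+o(1)\}B$.

Suppose next that $\lambda^{-1/2}<\epsilon<1$, and put $\delta=\epsilon/\lambda^2$. Group the indices $j$ by the integer part of $\delta^{-1}\sum_{i\le j}(a_i+r_i)$. By (\ref{length}), there are at most $1+(2R+1)/\delta\le2(R+1)\lambda^{5/2}$ groups. If $V$ is the union of the sets in a group, then $\mu(V)\le p_j+\delta$ for each $j$ in that group. On $\mathcal E$, the sample frequency of one such $V$ therefore exceeds $\mu(V)+x$, where $x=\epsilon(1-\lambda^{-2})$.

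We use the Chernoff bound together with $\kl(q+x,q)\ge2x^2+\frac49x^4$ (see Fedotov et al., 2003). Here $2Kx^2\ge2\lambda^2-4$, and $\frac49Kx^4\ge\lambda/3$ for large $\lambda$. Hence
\[
P(\Delta_K>\epsilon)\le4(R+1)\lambda^{5/2}e^{4-\lambda/3}e^{-2\lambda^2}=o(1)B .
\]
For $\epsilon\ge1$ the probability is zero.

\medskip\noindent\emph{Lower bound, Step 1: a process with $R$ expected reversals.} Put $\ell=4R$, $\delta=u^{-1/2}$ and $\mathcal I=[-\delta,\ell+\delta]$. Let $d(t)$ be the distance from $t$ to $[0,\ell]$. Let $q(t)$ have log-odds $2t$ for $t<0$, zero on $[0,\ell]$, and $2(t-\ell)$ for $t>\ell$.

Define a $\{0,1\}$-valued Markov process $X$ on $\mathcal I$, starting with mean $q(-\delta)$. Outside $[0,\ell]$ it jumps only from 0 to 1, at rate $2q(t)$. On $[0,\ell]$ it jumps in either direction at rate $1/2$. Then $X(t)$ has mean $q(t)$ and standard deviation $1/\{2\cosh d(t)\}$, and the expected number of downward jumps is $\ell/4=R$.

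On each of the three pieces of $\mathcal I$, the correlation of $X(s)$ and $X(t)$ is $e^{-|t-s|}$. Correlations multiply along a two-state Markov process, so this formula holds on all of $\mathcal I$.

\medskip\noindent\emph{Step 2: realizing the process by an FRT.} Fix points $t_0<\cdots<t_n$ in $\mathcal I$, and let $f$ be the probability mass function of $(X(t_j))_j$. Take a balanced completely randomized design with $D$ possible assignments, and any data set. Give each pattern $x\ne\mathbf1$ to $\lfloor Df(x)\rfloor$ assignments. Give the pattern $\mathbf1$ to the remaining assignments, among which we can include $\Wobs$ because $f(\mathbf1)>0$. Write $x(\w)$ for the pattern of $\w$.

Partition the real line into consecutive intervals $\Theta_0,\ldots,\Theta_n$. For $\w\ne\Wobs$ the map $\theta\mapsto\Y_\theta(\w)$ is injective. We may therefore define a statistic with $T(\Y_\theta(\w),\w)=x_j(\w)$ for $\theta\in\Theta_j$, and $T(\cdot,\Wobs)=1$. Then $A_\theta=\{\w:x_j(\w)=1\}$ on $\Theta_j$. The pattern $\mathbf1$ has no reversals, so the reversal index is at most $R$.

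As $N\to\infty$, the law of $x(\W)$ tends to $f$. The deviation event is defined by a strict inequality, so $\Psi_K(\lambda,R)$ is at least its probability under $f$. Now let $K\to\infty$, apply the multivariate central limit theorem, and refine the grid. This gives
\begin{equation}\label{ou}
\liminf_K\Psi_K(\lambda,R)\ge\Pi:=P\{|U(t)|>b(t)\text{ for some }t\in\mathcal I\},\qquad b(t)=u\cosh d(t),
\end{equation}
where $U$ is the continuous centered Gaussian process with covariance $e^{-|t-s|}$, that is, the stationary Ornstein--Uhlenbeck process.

\medskip\noindent\emph{Step 3: the crossing probability.} For a flat boundary on a fixed interval, the asymptotics of $\Pi$ are those of Pickands (1969). To include the curved ends and to obtain uniformity in $\ell$, we use a sojourn time argument in the spirit of Berman (1992).

Let $O=\int_{\mathcal I}\mathbb I\{|U(t)|>b(t)\}dt$. By Mills' ratio, $\Pb(u\cosh t)=\{1+o(1)\}\Pb(u)e^{-u^2\sinh^2(t)/2}$ uniformly on $[0,\delta]$. Since $\delta\to0$ and $u\delta\to\infty$,
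\begin{equation}\label{EO}
EO=\{2+o(1)\}\Pb(u)\big(\ell+\sqrt{2\pi}/u\big)=\{1+o(1)\}B/u^2 .
\end{equation}
Paths with $|U(-\delta)|>b(-\delta)$ contribute at most $\{2+o(1)\}(\ell+2)\Pb(u)e^{-u/2}=o(1)EO$ to this mean. Every other path that crosses satisfies $|U(\tau)|=b(\tau)$ at the time $\tau=\inf\{t\in\mathcal I:|U(t)|>b(t)\}$. By the strong Markov property and symmetry, it remains to bound the expected sojourn after a time $t$, given $U(t)=b(t)$.

Under this condition, $U(t+s)$ is normal with mean $b(t)e^{-s}$ and variance $1-e^{-2s}$. It lies below $-b(t+s)$ with probability at most $\Pb(u)$. Since $|(\log b)'|\le\delta$ on $\mathcal I$,
\[
b(t+s)-b(t)e^{-s}\ge u\{1-e^{-(1-\delta)s}\}\ge u(1-\delta)(1-e^{-s}).
\]
For $s>u$ and large $u$, the first inequality shows that $U(t+s)>b(t+s)$ has probability at most $\Pb\{u(1-e^{-u/2})\}\le2\Pb(u)$. For $s\le u$, the second bounds this probability by $\Pb\{(1-\delta)u\sqrt{\tanh(s/2)}\}$.

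The integral of the last expression over $[1,u]$ is at most $u\Pb(u/2)=o(u^{-2})$. On $[0,1]$, substitute $s=2y/u^2$ and use dominated convergence, noting that $\tanh(s/2)\ge s/4$ there. That part of the integral is
\[
\{2+o(1)\}u^{-2}\int_0^\infty\Pb(\sqrt y)\,dy=\{1+o(1)\}u^{-2}.
\]
Because $u^2\ell\,\Pb(u)\le B/2$, the expected sojourn after $\tau$ is at most
\[
\{1+o(1)\}u^{-2}+3(\ell+2)\Pb(u)\le\{1+o(1)\}(1+2B)/u^2 .
\]
Thus $\{1-o(1)\}EO\le\Pi\{1+o(1)\}(1+2B)/u^2$. With (\ref{ou}) and (\ref{EO}), this proves the lower bound.

The final assertion of the theorem follows because $B\ge2e^{-2\lambda^2}$, so that $B\to0$ forces $\lambda\to\infty$. \qed

\subsection*{Proof of Proposition \ref{prop:sets}}

Keep only the sets with $p_j\le\alpha$, and tilt by the value of $\eta$ in the statement. Let $D_j$ be the event that $j$ is the first index with $S_j\ge K\beta$. The event $\widehat{\mathcal C}(\beta)\not\subset\mathcal C(\alpha)$ is contained in $\bigcup_jD_j$. On $D_j$,
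\[
\frac{dP_j}{dP}=e^{\eta S_j}Z_j^{-K}\ge e^{K\eta\beta}(1-\alpha+\alpha e^\eta)^{-K}=e^{K\kl(\beta,\alpha)}.
\]
Take $\kappa=K$, and let $E_j$ be the event that $M\ge K$ and the first $K$ draws lie in $D_j$. A Poisson variable with integer mean $K$ has median $K$, so $Q_j(M\ge K)\ge1/2$ and $P_j(D_j)\le2Q_j(E_j)$. By Lemma \ref{lem:poisson} and (\ref{length}),
\[
\sum_jP(D_j)\le2e^{-K\kl(\beta,\alpha)}\sum_jQ_j(E_j)\le c_Ke^{-K\kl(\beta,\alpha)}.
\]
For the second inequality, apply the same argument to $A_n^c,\ldots,A_0^c$ with the levels $1-\beta<1-\alpha$. The value of $\eta$ is unchanged, and $\kl(1-\alpha,1-\beta)=\kl(\alpha,\beta)$. \qed

\end{document}
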